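\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\coNP}{\ensuremath{\mathit{coNP}}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\EQ}{\mathit{EQ}}
\newcommand{\COUNT}{\mathit{COUNT}}
\newcommand{\SUM}{\mathit{SUM}}

\title{Beyond Convexity: A Second Class of Programs on Which the FLP and PSP Semantics Coincide}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Second Class on Which the FLP and PSP Semantics Coincide}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The FLP and PSP semantics of Answer Set Programming agree on programs with convex generalized atoms, and Alviano and Faber asked whether they agree on any larger class. We answer this question for all \emph{local} classes of finite propositional programs with atomic heads, that is, classes closed under renaming that constrain the rules for each atom separately. Apart from classes without any nonempty answer set, there are exactly two maximal local classes on which the semantics coincide. One contains the convex programs. The other contains all programs with at most one rule per atom whose bodies are conjunctions of literals, parity constraints, and sum equalities with weights of either sign. For programs with at most one rule per atom, built from conjunctions of atoms and a given set of polynomial-time generalized atoms, we prove a matching dichotomy: cautious reasoning under FLP is in \coNP{} if the programs all lie in the same one of the two classes, and is $\Pi^P_2$-complete otherwise. In the second class, one additional rule can already cause $\Pi^P_2$-hardness. If locality is weakened to closure under renaming and under unions with disjoint heads, the number of maximal classes rises from two to $2^{\aleph_0}$.
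\end{abstract}

\section{Introduction}

Aggregates, abstract constraints and external atoms all allow the body of a rule to be an arbitrary Boolean function, which Alviano and Faber \cite{AF13} call a structure. Two prominent semantics for such rules are FLP \cite{FPL11}, which asks for a minimal model of a reduct, and PSP \cite{PDB07,SP07}, which asks for a step-by-step derivation. Every PSP answer set is an FLP answer set. The converse holds when all structures are convex in the sense of \cite{LT06}, as observed in \cite{LPST10} and proved in \cite{AF13}.

The main question of \cite{AF13} is how far this agreement extends. That paper compares complexities. Any non-convex structure makes cautious reasoning $\Pi^P_2$-hard under FLP \cite{AF13b}, while finitely many structures leave it in \coNP{} under PSP. Its authors conclude, under the usual complexity assumptions, that the convex programs are the largest class on which the semantics coincide. Later comparisons also state the agreement in terms of convexity \cite{AFG23,VBD22}. Many non-convex structures are known to be easy for PSP \cite{SP07,AFS16}, but those results do not concern FLP.

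The argument of \cite{AF13} applies to classes that restrict the bodies of rules and nothing else. In this paper we consider all \emph{local} classes, which may place any condition, invariant under renaming, on the set of rules for an atom. An example is the requirement that each atom has at most one rule, as in Boolean networks.

We first exhibit a reason for agreement that is unrelated to convexity. Call a structure \emph{flat} if fixing the truth values of some atoms never turns it into $a\vee b$ or $a\vee\naf b$. Parity constraints and sum equalities with arbitrary weights are flat. So is $\COUNT(\{a,b\})\neq 1$, the very structure that \cite{AF13} uses to separate the complexities of the two semantics. We show that the semantics coincide on programs with flat bodies and at most one rule per atom. They may have different unfounded sets there, but a shortest cycle inside an unfounded set for PSP is an unfounded set for FLP.

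Our main result is that there is no third local reason. We define two local classes, extending the convex programs and the programs just described, and prove that the semantics coincide on both. Every local class on which they coincide, and in which some program has a nonempty answer set, is contained in one of the two. No complexity assumption is needed.

We then turn to complexity, for structures that can be evaluated in polynomial time. With conjunctions of atoms available and at most one rule per atom, cautious reasoning under FLP is in \coNP{} if all structures are convex or all are flat, and it is $\Pi^P_2$-complete in every other case. For one fixed flat structure, allowing a single atom to have two rules already gives $\Pi^P_2$-hardness. Finally, we show that the classification depends on locality: under a weaker closure condition there are continuum many maximal classes.

\section{Syntax and Semantics}

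We use the language of \cite{AF13}, restricted to finite programs. After recalling it, we define the classes of programs to be studied and describe both semantics by unfounded sets.

\subsection{Syntax}

Fix a countably infinite set of atoms. An interpretation is a set of atoms; since answer sets of finite programs are finite, we consider finite interpretations only. A \emph{structure} $S$ is a Boolean function on interpretations whose value at $I$ depends only on $I\cap D_S$, for a finite domain $D_S$. We write $I\models S$ if this value is true. Formulas in rule bodies denote the structures given by their classical truth tables.

A rule $r$ has the form $H(r)\leftarrow B(r)$, with an atom $H(r)$ as head and a structure $B(r)$ as body. It is \emph{normal} if its body is a conjunction of literals. A program is a finite set of rules. A \emph{variant} of a structure or program is its image under a permutation of the atoms. For a set $\mathbf S$ of structures, datalog$^{\mathbf S}$ is the class of programs whose bodies are conjunctions of atoms (possibly empty) or variants of members of $\mathbf S$.

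A \emph{definition} of an atom $h$ is a nonempty program all of whose heads are $h$. We write $P_h$ for the set of rules of $P$ with head $h$, and call the nonempty sets $P_h$ the definitions of $P$. A program is \emph{uni-rule} if every atom is the head of at most one rule.

\begin{definition}[Compositional and Local Classes]
A class of programs is \emph{compositional} if it contains the empty program and is closed under variants and under unions of two programs with disjoint sets of heads. It is \emph{local} if, in addition, it contains the definitions of each of its members.
\end{definition}

Thus a program belongs to a local class exactly when all its definitions do.

\begin{example}
Every class datalog$^{\mathbf S}$ is local, and so is its uni-rule fragment. The class of programs without recursion is not compositional.
\end{example}

\subsection{Semantics}

An interpretation $M$ is a model of $P$ if $H(r)\in M$ for all $r\in P$ with $M\models B(r)$. These rules form the reduct $P^M$. We write $(I,M)\models S$ if $J\models S$ for all $J$ with $I\subseteq J\subseteq M$. A structure $S$ is \emph{convex} if $(I,M)\models S$ whenever $I\subseteq M$ and both $I$ and $M$ satisfy $S$.

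\begin{definition}[Answer Sets]
$M$ is an \emph{FLP answer set} of $P$ if it is a minimal model of $P^M$. It is a \emph{PSP answer set} of $P$ if it is the least fixpoint of the monotone operator
$K^P_M(I)=\{H(r)\mid r\in P,\ (I,M)\models B(r)\}$.
\end{definition}

A class is \emph{concordant} if each of its programs has the same answer sets under both semantics. A concordant class is \emph{nontrivial} if some member has a nonempty answer set. Cautious reasoning is the problem of deciding whether a given atom lies in all answer sets of a given program.

\begin{definition}[Unfounded Sets]
Let $\Delta$ be a set of rules with head $h$, and let $h\in X\subseteq M$.
\begin{itemize}
\item $X$ \emph{refutes} $\Delta$ at $M$ if no $r\in\Delta$ has both $M\models B(r)$ and $M\setminus X\models B(r)$.
\item $X$ \emph{stalls} $\Delta$ at $M$ if no $r\in\Delta$ has $(M\setminus X,M)\models B(r)$.
\end{itemize}
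A nonempty set $X\subseteq M$ is \emph{FLP-unfounded} (resp.\ \emph{PSP-unfounded}) for $P$ at $M$ if it refutes (resp.\ stalls) $P_h$ at $M$ for every $h\in X$.
\end{definition}

Three facts are immediate and will be used without comment. A refuting set stalls. A subset of $M$ that contains a stalling set stalls. The set $\{h\}$ stalls if and only if it refutes. The next lemma is a standard kind of characterization; for FLP see \cite{Fab05}.

\begin{lemma}\label{lem:unf}
$M$ is an FLP (resp.\ PSP) answer set of $P$ if and only if $M$ is a model of $P$ and no set is FLP-unfounded (resp.\ PSP-unfounded) for $P$ at $M$.
\end{lemma}
\begin{proof}
Write $K$ for $K^P_M$. Being a model of $P$ is equivalent both to being a model of $P^M$ and to $K(M)\subseteq M$. So assume that $M$ is a model, and let $\emptyset\neq X\subseteq M$. All heads of $P^M$ lie in $M$, so $M\setminus X$ is a model of $P^M$ exactly when $X$ is FLP-unfounded. Likewise $K(M\setminus X)\subseteq M$, so $K(M\setminus X)\subseteq M\setminus X$ exactly when $X$ is PSP-unfounded. The claim follows because the least fixpoint of $K$ is the least $I$ with $K(I)\subseteq I$.
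\qed
\end{proof}

In particular, PSP answer sets are FLP answer sets, and an atom lies in an answer set $M$ if and only if it is the head of a rule whose body is true in $M$.

\section{Mapping the Agreement of the Two Semantics}

Section~\ref{sec:two} introduces two concordant local classes. Section~\ref{sec:only} proves that they contain all nontrivial ones. Section~\ref{sec:complexity} shows that, for uni-rule programs, the same two classes determine the complexity of the FLP semantics. Section~\ref{sec:many} drops locality.

\subsection{Counterpoint: Flat Structures}\label{sec:two}

Let $\Delta$ be a definition of $h$. An interpretation $M$ is \emph{viable} for $\Delta$ if $h\in M$ and $\{h\}$ does not refute $\Delta$ at $M$. In that case an atom $a\in M\setminus\{h\}$ is a \emph{pivot} of $\Delta$ at $M$ if $\{h,a\}$ refutes $\Delta$ at $M$. A model $M$ of $P$ is viable if, for each $h\in M$, the set $P_h$ is nonempty and $M$ is viable for it. By Lemma~\ref{lem:unf}, answer sets under either semantics are viable models.

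\begin{definition}[Aligned and Pivotal Definitions]
A definition $\Delta$ of $h$ is \emph{aligned} if, at every viable $M$, every set that stalls $\Delta$ also refutes it. It is \emph{pivotal} if, at every viable $M$ and for all $X$ with $h\in X\subseteq M$:
\begin{enumerate}
\item[(P1)] if $X$ stalls $\Delta$, then $X$ contains a pivot;
\item[(P2)] if $X$ contains exactly one pivot, then $X$ refutes $\Delta$.
\end{enumerate}
The class $\mathcal A$ (resp.\ $\mathcal P$) consists of the programs all of whose definitions are aligned (resp.\ pivotal).
\end{definition}

Both classes are local. The \emph{pivot graph} of a viable model $M$ of $P$ has vertex set $M$ and an arc from each $h$ to each pivot of $P_h$ at $M$.

\begin{theorem}\label{thm:agree}
The classes $\mathcal A$ and $\mathcal P$ are concordant. The answer sets of a program in $\mathcal P$ are its viable models with an acyclic pivot graph.
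\end{theorem}
\begin{proof}
Let $M$ be a viable model of $P$. If $P\in\mathcal A$, the two kinds of unfounded sets at $M$ are the same, and Lemma~\ref{lem:unf} applies.

Let $P\in\mathcal P$. By (P1), every vertex of a PSP-unfounded set has an out-neighbor in that set. So if the pivot graph is acyclic, there is no such set, and $M$ is an answer set under both semantics. Otherwise let $Y$ be the vertex set of a shortest directed cycle. Each $h\in Y$ has exactly one out-neighbor in $Y$, since a second one would give a shorter cycle. By (P2), $Y$ is FLP-unfounded, and $M$ is an answer set under neither semantics.
\qed
\end{proof}

We now identify the structures that give pivotal rules.

\begin{definition}[Flat Structures]
A structure $S$ is \emph{flat} if, for all $I$ and distinct $a,b\in I$ such that $I\models S$ and $I\setminus\{b\}\models S$, we have $I\setminus\{a\}\models S$ if and only if $I\setminus\{a,b\}\models S$.
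\end{definition}

The condition fails at $I,a,b$ exactly when $S$ agrees with $a\vee b$ or with $a\vee\naf b$ on the four interpretations between $I\setminus\{a,b\}$ and $I$. In that case $a,b\in D_S$.

\begin{example}\label{ex:flat}
Atoms and antimonotone structures are flat, and conjunctions of flat structures are flat. An equality $\SUM(\{a_1=w_1,\dots,a_k=w_k\})=w$ is flat for arbitrary weights: if both $I$ and $I\setminus\{b\}$ satisfy it, where $b\in I$, then $b$ contributes $0$ to the sum and is irrelevant everywhere. The same holds for sums in any abelian group, and hence for parity constraints. In particular, the non-convex structure $\EQ(a,b)$ given by $\COUNT(\{a,b\})\neq1$ is flat.

A structure is also flat if no two of its models inside the domain differ in just one atom. Using models of even size, we get at least $2^{2^{k-1}}$ flat structures on a domain of $k\geq1$ atoms. In comparison, there are only $2^{o(2^k)}$ convex ones, since the subsets of the domain can be partitioned into $\binom{k}{\lfloor k/2\rfloor}$ chains and a convex structure is true on an interval of each.
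\end{example}

\begin{proposition}\label{prop:bodies}
A definition with convex bodies is aligned, and a definition consisting of one rule with a flat body is pivotal. Conversely, let $h\notin D_S$. If $\{h\leftarrow S\}$ is aligned then $S$ is convex, and if it is pivotal then $S$ is flat.
\end{proposition}
\begin{proof}
The first claim is immediate from the definition of convexity.

Let $S$ be flat and $M$ viable for $\{h\leftarrow S\}$. Call $a\in M$ \emph{critical} if $M\setminus\{a\}\not\models S$. Viability says that $M\models S$ and $h$ is not critical. We show that if $X\subseteq M$ contains at most one critical atom, then
\begin{equation}\label{eq:crit}
M\setminus X\models S\quad\text{if and only if}\quad X\text{ contains no critical atom.}
\end{equation}
This is clear for $|X|\leq1$. Otherwise choose distinct $a,b\in X$, with $a$ the critical atom if there is one, and put $I=(M\setminus X)\cup\{a,b\}$. By induction on $|X|$, both $I$ and $I\setminus\{b\}$ satisfy $S$. By flatness, $S$ has the same value at $M\setminus X$ as at $I\setminus\{a\}=M\setminus(X\setminus\{b\})$, to which the induction hypothesis applies. This proves (\ref{eq:crit}). It follows that the pivots are the critical atoms and that (P2) holds. If $X$ contains no pivot, then (\ref{eq:crit}) for all subsets of $X$ gives $(M\setminus X,M)\models S$, which is (P1).

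Now let $h\notin D_S$. Suppose that $I\subset J\subset L\subseteq D_S$, where $I$ and $L$ satisfy $S$ and $J$ does not. Then $M=L\cup\{h\}$ is viable, and $M\setminus I$ stalls without refuting. Suppose instead that flatness fails at $I,a,b$. Then $M=I\cup\{h\}$ is viable. In the case $a\vee b$, the set $\{h,a,b\}$ stalls and contains no pivot. In the case $a\vee\naf b$, its only pivot is $a$ and it does not refute.
\qed
\end{proof}

Thus the semantics coincide on all uni-rule programs with flat bodies, whatever the sizes of their domains.

\begin{example}
Consider the program $\{h\leftarrow\EQ(a,b);\ a\leftarrow b;\ b\leftarrow h\}$ and its model $M=\{h,a,b\}$. The set $M$ is PSP-unfounded but not FLP-unfounded, because $\emptyset\models\EQ(a,b)$. The pivot graph has the arcs $h\to a$, $h\to b$, $a\to b$ and $b\to h$. Its shortest cycle $\{h,b\}$ is FLP-unfounded, so both semantics reject $M$.

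Now add the rule $b\leftarrow a$. The set $M$ is still PSP-unfounded. An FLP-unfounded set would have to contain $b$, hence $a$ and $h$, which is impossible. So $M$ becomes an answer set under FLP only.
\end{example}

\subsection{Duet: There Is No Third Local Class}\label{sec:only}

\begin{theorem}\label{thm:main}
Every nontrivial concordant local class is contained in $\mathcal A$ or in $\mathcal P$. Hence $\mathcal A$ and $\mathcal P$ are exactly the maximal nontrivial concordant local classes.
\end{theorem}

Nontriviality cannot be omitted. The programs whose bodies are all false at $\emptyset$ form a local class in which $\emptyset$ is always the only answer set. It contains $h\leftarrow c\wedge\EQ(a,b)$, which is not aligned, and $h\leftarrow a\vee b$, which is not pivotal.

For the proof, fix a nontrivial concordant local class $\mathcal C$. A \emph{configuration} with head $h$ is a triple $(\Delta,M,X)$ in which $\Delta\in\mathcal C$ is a definition of $h$, $M$ is viable for $\Delta$, and $X$ stalls $\Delta$ at $M$. Its \emph{size} is $|X|$, which is at least $2$ by viability. By renaming, a configuration can be given any head $v$ and any third component of the same size that contains $v$. We call the result a \emph{copy}. The following lemma is the only place where concordance is used.

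\begin{lemma}\label{lem:assemble}
Let $V$ be a finite nonempty set of atoms. For each $v\in V$, let $(\Delta_v,M_v,X_v)$ be a configuration with head $v$ and $X_v\subseteq V$. Then there is a nonempty $Y\subseteq V$ such that $Y\cap X_v$ refutes $\Delta_v$ at $M_v$ for every $v\in Y$.
\end{lemma}
\begin{proof}
We first simulate facts. Some $P\in\mathcal C$ has a nonempty PSP answer set $M$, so $K^P_M(\emptyset)$ contains an atom $g\in M$. Then $P_g\in\mathcal C$ has a rule whose body is true at both $\emptyset$ and $\{g\}$. To \emph{assert} an atom $f$ means to add a variant of $P_g$ with head $f$ whose other atoms are fresh and receive no rules. No set stalls this definition at an interpretation that omits those fresh atoms.

For each $v$, rename the atoms outside $X_v$ that occur in $\Delta_v$ or $M_v$, so that they lie outside $V$ and are used for this $v$ only. This does not affect the statement. Let $Q$ be the union of the $\Delta_v$, with all atoms of the sets $M_v\setminus X_v$ asserted. Then $Q\in\mathcal C$. The set $N=\bigcup_{v\in V}M_v$ consists of all heads of $Q$, so it is a model of $Q$. It agrees with $M_v$ on the atoms occurring in $\Delta_v$. Hence, for $v\in Y\subseteq V$, the set $Y$ refutes (resp.\ stalls) $\Delta_v$ at $N$ if and only if $Y\cap X_v$ does so at $M_v$.

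It follows that $V$ is PSP-unfounded for $Q$ at $N$. By concordance and Lemma~\ref{lem:unf}, some $Y\subseteq N$ is FLP-unfounded. It contains no asserted atom, so $Y\subseteq V$, and $Y$ is as required.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Call a configuration $(\Delta,M,X)$ \emph{minimal} if no proper subset of $X$ stalls $\Delta$ at $M$. We claim that $X$ then refutes $\Delta$ at $M$. Otherwise no subset of $X$ refutes. Taking $V=X$, and at each $v\in V$ a copy with $X_v=X$, we would contradict Lemma~\ref{lem:assemble}.

So in a minimal configuration, $X$ is its own only refuting subset. If we place a minimal configuration at $v$ in Lemma~\ref{lem:assemble}, the resulting set $Y$ therefore satisfies
\begin{equation}\label{eq:force}
v\in Y\ \Longrightarrow\ X_v\subseteq Y.
\end{equation}

\emph{Case 1: some minimal configuration has size $s\geq3$.} Let $(\Delta,M,X)$ be any configuration, with head $h$. Choose a finite set $W\supseteq X\setminus\{h\}$ with $h\notin W$ and $|W|\geq s$, order it cyclically, and put $V=W\cup\{h\}$. Place $(\Delta,M,X)$ at $h$. At each $w\in W$, place a copy of the minimal configuration such that $X_w\subseteq V$ contains $w$, the successor of $w$, and $h$. Let $Y$ be given by Lemma~\ref{lem:assemble}. Since $M$ is viable, $Y\neq\{h\}$. So $Y$ meets $W$, and (\ref{eq:force}) gives $Y=V$. Hence $X$ refutes $\Delta$ at $M$. As the configuration was arbitrary, $\mathcal C\subseteq\mathcal A$.

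\emph{Case 2: all minimal configurations have size $2$.} Let $\Delta\in\mathcal C$ be a definition of $h$, and let $M$ be viable for it. Every stalling set contains a minimal one. This has the form $\{h,a\}$ and refutes, so $a$ is a pivot. Thus (P1) holds.

For (P2), let $X=\{x_0,\dots,x_t\}\subseteq M$, where $x_0=h$ and $x_t$ is the only pivot in $X$. Then $(\Delta,M,\{h,x_t\})$ is a minimal configuration, and $(\Delta,M,X)$ is a configuration. Put $V=X$. Place the latter at $h$, and at each $x_i$ with $i\geq1$ place a copy of the former with $X_{x_i}=\{x_i,x_{i-1}\}$. By (\ref{eq:force}), the set given by Lemma~\ref{lem:assemble} is $Y=\{x_0,\dots,x_j\}$ for some $j$. It contains $h$, so it refutes $\Delta$ at $M$. By (P1) it contains a pivot, so $j=t$ and $Y=X$. Hence $\mathcal C\subseteq\mathcal P$.

Finally, $\mathcal A$ and $\mathcal P$ are concordant by Theorem~\ref{thm:agree} and nontrivial because they contain facts. Neither contains the other, by Proposition~\ref{prop:bodies} applied to $h\leftarrow a\vee b$ and $h\leftarrow\EQ(a,b)$.
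\qed
\end{proof}

\begin{corollary}\label{cor:datalog}
Let $\mathbf S$ be a set of structures.
\begin{enumerate}
\item Datalog$^{\mathbf S}$ is concordant if and only if all members of $\mathbf S$ are convex.
\item Uni-rule datalog$^{\mathbf S}$ is concordant if and only if all members of $\mathbf S$ are convex or all members of $\mathbf S$ are flat.
\end{enumerate}
\end{corollary}
\begin{proof}
Both classes are local and contain facts, and conjunctions of atoms are both convex and flat. Apply Theorems~\ref{thm:agree} and~\ref{thm:main} and Proposition~\ref{prop:bodies}. For the first item, note that $\{h\leftarrow a;\ h\leftarrow b\}$ violates (P1) at $\{h,a,b\}$.
\qed
\end{proof}

The first item is the conclusion of \cite{AF13}, without its complexity assumption. Its proof also shows why $\mathcal P$ does not appear there: two plain rules for the same atom can already rule it out.

\subsection{Crescendo: Complexity with One Rule per Atom}\label{sec:complexity}

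As in \cite{AF13}, we now assume that a body can be evaluated at an interpretation in time polynomial in the size of the input.

\begin{theorem}\label{thm:dichotomy}
Let $\mathbf S$ be a set of structures that can be evaluated in polynomial time. If all members of $\mathbf S$ are convex, or all are flat, then cautious reasoning over uni-rule datalog$^{\mathbf S}$ under the FLP semantics is in \coNP. Otherwise it is $\Pi^P_2$-complete.
\end{theorem}
\begin{proof}
For membership in \coNP{} it suffices to check answer sets in polynomial time. In the convex case we iterate $K^P_M$ for a model $M$, where each test $(I,M)\models S$ needs two evaluations. In the flat case we use Theorem~\ref{thm:agree}. The pivots of a rule are its critical atoms, so $|D_S|+1$ evaluations per body $S$ suffice to check that $M$ is a viable model and to build its pivot graph. Membership in $\Pi^P_2$ follows in all cases from Lemma~\ref{lem:unf}.

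For hardness, fix a non-convex $S\in\mathbf S$ and a non-flat $T\in\mathbf S$, possibly equal. In a variant of either structure, any argument can be fixed to true by using a fresh fact, or to false by using a fresh atom without rules. Such atoms have the intended value in every answer set, and facts lie in no unfounded set, so we omit them from the notation. From $T$ we obtain $x\vee y$ or $x\vee\naf y$. Next take $I\subset J\subset L\subseteq D_S$ such that $I$ and $L$ satisfy $S$ and $J$ does not. Some step of a maximal chain from $I$ to $J$ gives $\naf x$. Fixing $I$ to true and $D_S\setminus L$ to false gives a structure $G(A,B)$ on $A=L\setminus J$ and $B=J\setminus I$. It is true at $\emptyset$ and at $A\cup B$, and false at $B$.

Let $\Psi=\forall u_1\cdots u_k\,\exists v_1\cdots v_n\,E$, where $E=C_1\wedge\dots\wedge C_m$ is in 3CNF and $m,n\geq1$. Call literals over the $u_i$ \emph{outer} and literals over the $v_i$ \emph{inner}, and write $\bar\ell$ for the complement of $\ell$. We build a program that has no FLP answer set exactly when $\Psi$ is valid. This is the case exactly when a fresh atom is a cautious consequence.

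\emph{The frame.} The program consists of a \emph{core}, given below, whose set of heads we call $V$, and of the rules
\[
\begin{array}{ll}
[\ell]\leftarrow\naf[\bar\ell] & \text{for each outer literal }\ell,\\[2pt]
n_x\leftarrow\naf x\qquad p_x\leftarrow\naf q_x\qquad q_x\leftarrow n_x\wedge p_x\qquad & \text{for each }x\in V,
\end{array}
\]
where $[\ell]$, $n_x$, $p_x$ and $q_x$ are new atoms. In an answer set without $x$, the atom $q_x$ would be true if and only if it is false. So every answer set has the form
\[
N_\alpha=\{[\ell]\mid\alpha\models\ell\}\cup V\cup\{p_x\mid x\in V\}
\]
for an assignment $\alpha$ to the outer variables. Each $N_\alpha$ is a model. Its atoms outside $V$ have bodies that are true in all subsets of $N_\alpha$, so unfounded sets lie in $V$. All bodies of the core will be true at $N_\alpha$. Thus a nonempty $X\subseteq V$ is FLP-unfounded exactly when all rules with head in $X$ have false bodies at $N_\alpha\setminus X$. It remains to give a core with the following property:
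\begin{equation}\label{eq:core}
\text{there is an FLP-unfounded set at }N_\alpha\iff\alpha\text{ extends to a model of }E.
\end{equation}

\emph{The core.} It contains the rules
\begin{equation}\label{eq:clause}
c_j\leftarrow\bigwedge_{\ell\in C_j}o_{j,\ell}\qquad(1\leq j\leq m),
\end{equation}
and we put $c_{m+1}=c_1$. Below, $o\leftarrow c\vee L_1\vee\dots\vee L_s$ abbreviates the chain of rules $z_i\leftarrow z_{i-1}\vee L_i$ for $1\leq i\leq s$, where $z_0=c$, $z_s=o$, and the other $z_i$ are fresh. For $s=0$ it is the rule $o\leftarrow c$. If an FLP-unfounded set $X$ contains some $z_i$, it contains $z_0,\dots,z_i$, and $L_1,\dots,L_i$ are false at $N_\alpha\setminus X$.

If $x\vee\naf y$ is available, we add for each $\ell\in C_j$ the rule
\[
\begin{array}{ll}
o_{j,\ell}\leftarrow c_{j+1}\vee\naf[\ell] & \text{if $\ell$ is outer},\\[2pt]
o_{j,\ell}\leftarrow c_{j+1}\vee\bigvee_{i:\,\bar\ell\in C_i}\naf o_{i,\bar\ell}\qquad & \text{if $\ell$ is inner}.
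\end{array}
\]
Otherwise $x\vee y$ is available. For each inner variable $v$ we take fresh copies $A_v,B_v$ of $A,B$ and add $g_v\leftarrow G(A_v,B_v)$, as well as $a\leftarrow c_1$ for all $a\in A_v\cup B_v$. For each $\ell\in C_j$ we add
\[
\begin{array}{ll}
o_{j,\ell}\leftarrow c_{j+1}\vee[\bar\ell] & \text{if $\ell$ is outer},\\[2pt]
o_{j,\ell}\leftarrow c_{j+1}\vee g_v\vee\bigvee A_v\qquad & \text{if $\ell=v$ is inner},\\[2pt]
o_{j,\ell}\leftarrow c_{j+1}\vee\bigvee B_v & \text{if $\ell=\neg v$ is inner}.
\end{array}
\]
In both cases the program is uni-rule and can be built in polynomial time.

Let $X$ be FLP-unfounded at $N_\alpha$. If $g_v\in X$, then $X$ meets $A_v\cup B_v$, and every atom of $A_v\cup B_v$ or of a chain forces some $c_j$ into $X$. So $X$ contains some $c_j$. If $c_j\in X$, then some $o_{j,\ell}$ lies in $X$, and hence so does $c_{j+1}$. Therefore every clause $C_j$ has a \emph{selected} literal, that is, a literal $\ell$ with $o_{j,\ell}\in X$. Selected outer literals are true under $\alpha$. Moreover, $v$ and $\neg v$ are not both selected for an inner variable $v$. In the first case this is because $o_{j,\ell}\in X$ requires $o_{i,\bar\ell}\notin X$. In the second case, selecting both would put $g_v$ and all of $A_v\cup B_v$ into $X$, making the body of $g_v$ true at $N_\alpha\setminus X$. So $\alpha$ extends to a model of $E$.

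Conversely, let $\beta$ extend $\alpha$ and satisfy $E$. Let $X$ consist of all $c_j$ and all $o_{j,\ell}$ with $\beta\models\ell$, together with the atoms of their chains. In the second case add, for each inner variable $v$, the set $\{g_v\}\cup A_v$ if $\beta\models v$ and the set $B_v$ otherwise. Every atom of $X$ then has a false body at $N_\alpha\setminus X$. This proves (\ref{eq:core}).
\qed
\end{proof}

The first core is a cyclic form of the classical reduction to paths avoiding forbidden pairs \cite{GMO76}. The idea of extracting a fixed gadget from an arbitrary non-convex structure, used in the second core, comes from \cite{AF13b}.

For a flat uni-rule program with $m$ rules and domains of size at most $k$, the answer set check above makes at most $m(k+1)$ evaluations. The general bound of \cite[Theorem~3]{AF13} for PSP is $O(2^km^2)$. We show next that, for FLP, even one rule more can destroy tractability.

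\begin{theorem}\label{thm:one}
There is a flat structure $F$ on four atoms such that cautious reasoning under the FLP semantics is $\Pi^P_2$-complete for datalog$^{\{F\}}$ programs in which one atom has two rules and every other atom has at most one.
\end{theorem}
\begin{proof}
Let $F(x,p,q,d)$ be true exactly at $\{x,p,q,d\}$, $\{x,q\}$, $\{x,p\}$ and $\{p\}$. A failure of flatness requires two pairs of models that differ in just one atom, and $F$ has only one such pair. So $F$ is flat. Writing $\top$ and $\bot$ for fixed arguments, we have
\begin{equation}\label{eq:F}
F(\top,p,\top,d)=\EQ(p,d),\qquad F(x,\bot,\top,\bot)=x,\qquad F(x,\top,\bot,\bot)=\top.
\end{equation}
Since $\EQ(p,\bot)=\naf p$, we can reuse the frame of the previous proof. The core consists of (\ref{eq:clause}) and the following rules, where now $c_{m+1}$ and $d_{n+1}$ both denote a new atom $w$:
\[
\begin{array}{ll}
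w\leftarrow c_1\qquad w\leftarrow d_1 & \\[2pt]
d_i\leftarrow\EQ(e_{v_i},e_{\neg v_i})\qquad e_{v_i}\leftarrow d_{i+1}\qquad e_{\neg v_i}\leftarrow d_{i+1}\quad & (1\leq i\leq n)\\[2pt]
o_{j,\ell}\leftarrow F(c_{j+1},e_\ell,e_{\bar\ell},d_1) & (\ell\in C_j\text{ inner})\\[2pt]
o_{j,\ell}\leftarrow F(c_{j+1},[\bar\ell],[\ell],\bot) & (\ell\in C_j\text{ outer}).
\end{array}
\]
All bodies of the core are true at $N_\alpha$. We verify (\ref{eq:core}).

Let $X$ be FLP-unfounded at $N_\alpha$. Each atom of $X$ has an atom of its body in $X$, and every dependency cycle in the core passes through $w$. So $w\in X$, and therefore $c_1,d_1\in X$. By induction on $i$, the set $X$ contains $d_i$ and exactly one of $e_{v_i}$ and $e_{\neg v_i}$. Extend $\alpha$ to $\beta$ by making an inner literal $\ell$ true exactly when $e_\ell\in X$. By (\ref{eq:F}), the body of $o_{j,\ell}$ is false at $N_\alpha\setminus X$ if and only if $\beta\models\ell$ and $c_{j+1}\in X$. Starting from $c_1\in X$, we find a literal true under $\beta$ in every clause.

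Conversely, let $\beta$ extend $\alpha$ and satisfy $E$. By (\ref{eq:F}) again, the set consisting of $w$, all $c_j$, all $d_i$, and all $e_\ell$ and $o_{j,\ell}$ with $\beta\models\ell$ is FLP-unfounded.
\qed
\end{proof}

Figure~\ref{fig:summary} collects the results for classes given by a set of structures.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|l|l}
Members of $\mathbf S$ & datalog$^{\mathbf S}$ & uni-rule datalog$^{\mathbf S}$\\ \hline
all convex & coincide; in \coNP & coincide; in \coNP\\
all flat, not all convex & differ; $\Pi^P_2$-complete & \textbf{coincide; in} \coNP\\
neither all flat nor all convex & differ; $\Pi^P_2$-complete & differ; $\Pi^P_2$-complete
\end{tabular}
\caption{Relation between the two semantics, and complexity of cautious reasoning under FLP for polynomial-time structures. The complexities for datalog$^{\mathbf S}$ are from \cite{AF13b}.}
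\label{fig:summary}
\end{figure}

\subsection{Polyphony: Compositional Classes}\label{sec:many}

A compositional class may admit a group of rules with several heads without admitting its parts. Such groups are combined like the modules of \cite{OJ08}, except that no atom is hidden and recursion between groups is unrestricted. For these classes there is no countable analogue of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:many}
There are exactly $2^{\aleph_0}$ maximal concordant compositional classes that contain all uni-rule normal programs.
\end{theorem}
\begin{proof}
There are countably many programs, which gives the upper bound. For $i\geq2$, a \emph{bundle} of width $i$ with input $x$ is a program
\[
o_p\leftarrow x\vee\big(\COUNT(\{o_1,\dots,o_{2i}\})\neq i\big)\qquad(1\leq p\leq 2i),
\]
and a \emph{test} of width $i$ is a rule $h\leftarrow\COUNT(\{a_1,\dots,a_{2i}\})\in\{i,2i\}$. In each case the $2i+1$ atoms are distinct. For $W\subseteq\{2,3,\dots\}$, let $\mathcal C_W$ consist of the finite unions of \emph{parts} with pairwise disjoint heads, where a part is a normal rule, a bundle with width in $W$, or a test with width outside $W$. This class is compositional.

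\emph{$\mathcal C_W$ is concordant.} Suppose that $M$ is an FLP answer set of $P\in\mathcal C_W$ and that $X$ is PSP-unfounded at $M$. We construct an FLP-unfounded set, which is a contradiction.

Consider a bundle of $P$, with width $i$ and input $x$. Its rules share one body, so $M$ contains all of its heads or none. The body is true in the latter case, so $M$ contains all. Also $x\in M$, since otherwise any $i$ heads would be FLP-unfounded. A set that stalls a rule of the bundle must contain $x$, and we call $x$ the pivot of the bundle. The other parts are single rules with flat bodies by Example~\ref{ex:flat}, so they are pivotal. If the head of such a rule is in $M$, its pivots are its positive body atoms in the case of a normal rule, and all atoms of $M$ in its domain in the case of a test.

Form a graph on the parts that have a head in $X$, with an arc $Q\to Q'$ when a pivot of $Q$ is a head of $Q'$. Every vertex has an outgoing arc, and there are no loops. Take a shortest cycle. Each part on it has exactly one out-neighbor and one in-neighbor on it. Let $Y$ contain the head of each single rule on the cycle. From each bundle on the cycle, of width $i$, add exactly $i$ heads, chosen according to its predecessor $Q$ as follows.
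\begin{itemize}
\item If $Q$ is a bundle or a normal rule, include a pivot of $Q$.
\item If $Q$ is a test, its width $j$ differs from $i$. Let its domain contain $s\geq1$ heads of the bundle. The number $t$ of chosen heads in this domain can be any integer with $\max(0,s-i)\leq t\leq\min(s,i)$. We arrange that $t\notin\{0,j\}$. If $s\leq i+1$, take $t=1$. If $s=2i$, take $t=i$. Otherwise both $i-1$ and $i$ are possible, and one of them differs from $j$.
\end{itemize}
For a bundle of width $i$ on the cycle, $Y$ contains its input and exactly $i$ of its heads. For a normal rule on the cycle, $Y$ contains a positive body atom. For a test of width $j$ on the cycle, the atoms of $Y$ in its domain are pivots, so they are heads of its successor. Their number is neither $0$ nor $j$, so removing them moves the count out of $\{j,2j\}$. In all three cases the body is false at $M\setminus Y$. Hence $Y$ is FLP-unfounded.

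\emph{Different sets $W$ are incompatible.} Combine a bundle of width $i$ with input $h$ and the test $h\leftarrow\COUNT(\{o_1,\dots,o_{2i}\})\in\{i,2i\}$. The set $M$ of all $2i+1$ atoms is a model. It is PSP-unfounded, since each body is false at some subset of $M$. An FLP-unfounded set $Y$ cannot be $\{h\}$, so it contains some $o_p$. Then it contains $h$ and exactly $i$ of the $o_p$, and the body of the test is true at $M\setminus Y$, a contradiction. So $M$ is an answer set under FLP only.

By Zorn's lemma, each $\mathcal C_W$ extends to a maximal concordant compositional class. If $W\neq W'$, a compositional class containing both $\mathcal C_W$ and $\mathcal C_{W'}$ contains the last program for some $i$. The extensions are therefore pairwise distinct.
\qed
\end{proof}

\section{Discussion}

The disagreement between FLP and PSP, like the higher complexity of FLP, is usually attributed to non-convexity. For classes given by a set of structures, our results show that a second ingredient is needed, namely a disjunction in the definition of an atom. It may be written as two rules, or it may occur inside a body as $a\vee b$ or $a\vee\naf b$. In datalog$^{\mathbf S}$ this ingredient is always present. Classifications by the shape of individual rules, such as \cite{AF13b} and the one for disjunctive programs in \cite{Tru11}, therefore do not isolate it.

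The acyclicity test of Theorem~\ref{thm:agree} is in the tradition of Fages' theorem \cite{Fag94}. Passing from an unfounded set to a shortest cycle is close in spirit to passing from loops to elementary loops \cite{GLL11}. The class $\mathcal P$, however, places no condition on the dependency graph. Classes that do restrict recursion are in general not local, and Theorem~\ref{thm:main} says nothing about them.

There is also a consequence for implementations. The rewriting of \cite{AFG15} splits a sum equality into two inequalities and handles recursive negative weights by disjunction and saturation. The split can destroy flatness, since $\SUM(\{a=1,b=-1\})\geq0$ is $a\vee\naf b$. For uni-rule programs whose bodies are conjunctions of literals, sum equalities and parity constraints, a stability check by the pivot graph suffices, and it serves both semantics.

Theorem~\ref{thm:one} uses a structure designed for the purpose. We do not know whether cautious reasoning under FLP stays in \coNP{} for sum equalities and parity constraints when a fixed number of atoms may have a second rule.

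\begin{thebibliography}{99}

\bibitem{AF13}
Alviano, M., Faber, W.: Properties of answer set programming with convex generalized atoms. arXiv:1312.6096 (2013)

\bibitem{AF13b}
Alviano, M., Faber, W.: The complexity boundary of answer set programming with generalized atoms under the FLP semantics. In: LPNMR 2013. LNCS 8148, pp. 67--72. Springer (2013)

\bibitem{AFG15}
Alviano, M., Faber, W., Gebser, M.: Rewriting recursive aggregates in answer set programming: back to monotonicity. TPLP 15 (2015). arXiv:1507.03923

\bibitem{AFG23}
Alviano, M., Faber, W., Gebser, M.: Aggregate semantics for propositional answer set programs. TPLP 23 (2023). arXiv:2109.08662

\bibitem{AFS16}
Alviano, M., Faber, W., Strass, H.: Boolean functions with ordered domains in answer set programming. In: AAAI 2016 (2016)

\bibitem{Fab05}
Faber, W.: Unfounded sets for disjunctive logic programs with arbitrary aggregates. In: LPNMR 2005. LNCS 3662. Springer (2005)

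\bibitem{FPL11}
Faber, W., Pfeifer, G., Leone, N.: Semantics and complexity of recursive aggregates in answer set programming. Artificial Intelligence 175 (2011)

\bibitem{Fag94}
Fages, F.: Consistency of Clark's completion and existence of stable models. Methods of Logic in Computer Science 1 (1994)

\bibitem{GMO76}
Gabow, H.N., Maheshwari, S.N., Osterweil, L.J.: On two problems in the generation of program test paths. IEEE Transactions on Software Engineering 2 (1976)

\bibitem{GLL11}
Gebser, M., Lee, J., Lierler, Y.: On elementary loops of logic programs. TPLP 11 (2011)

\bibitem{LPST10}
Liu, L., Pontelli, E., Son, T.C., Truszczy\'nski, M.: Logic programs with abstract constraint atoms: the role of computations. Artificial Intelligence 174 (2010)

\bibitem{LT06}
Liu, L., Truszczy\'nski, M.: Properties and applications of programs with monotone and convex constraints. JAIR 27 (2006)

\bibitem{OJ08}
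Oikarinen, E., Janhunen, T.: Achieving compositionality of the stable model semantics for Smodels programs. TPLP 8 (2008)

\bibitem{PDB07}
Pelov, N., Denecker, M., Bruynooghe, M.: Well-founded and stable semantics of logic programs with aggregates. TPLP 7 (2007)

\bibitem{SP07}
Son, T.C., Pontelli, E.: A constructive semantic characterization of aggregates in answer set programming. TPLP 7 (2007). arXiv:cs/0601051

\bibitem{Tru11}
Truszczy\'nski, M.: Trichotomy and dichotomy results on the complexity of reasoning with disjunctive logic programs. TPLP 11 (2011). arXiv:1007.2816

\bibitem{VBD22}
Vanbesien, L., Bruynooghe, M., Denecker, M.: Analyzing semantics of aggregate answer set programming using approximation fixpoint theory. TPLP 22 (2022). arXiv:2104.14789

\end{thebibliography}
\end{document}
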